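# How much variance must a Poisson random catalog add to the galaxy two-point correlation function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the two-point correlation function learn the survey window from a random catalog, $M$ times larger than the data, and inherit its noise. For weak clustering, the Landy–Szalay estimator adds a fraction $2/M+1/M^2$ to the Poisson variance, and the cheaper split method adds $3/M$. We determine how far this can be reduced when a Poisson random catalog is the only description of the window. Filtering the difference of the data–random and random–random counts gives an unbiased replacement for the Landy–Szalay numerator. Its added variance tends to $1/[M(M+2)]$ for narrow bins, with no smoothness assumption on the window. Applied to split counts, it lowers the added variance ninefold in the same limit, at equal cost. We then prove a lower bound for all estimators, including biased and nonlinear ones. It holds for large, weakly clustered surveys, in the worst case over bounded windows that are not too sparse. The two bounds agree up to universal constants for every bin shape. For radial bins of width $\Delta$ and large radius, and peak galaxy density $\bar n$, the least added variance is of order $M^{-2}+M^{-1}\min\{1,(M\bar n)^{1/3}\Delta\}$. It tends exactly to $1/[M(M+2)]$ for narrow bins and to the Landy–Szalay value for wide bins.

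**Key words.** large-scale structure of Universe – methods: statistical – methods: data analysis

## 1. Introduction

A measurement of galaxy clustering compares the observed galaxies with the density that the survey would record in an unclustered universe. This expected density, the window, has structure on many scales, and it is usually supplied as a catalog of random points. The estimator of Landy & Szalay (1993, LS) combines the normalized pair counts of the two catalogs as

$$\hat\xi_{\rm LS}=\frac{DD-2DR+RR}{RR}.\tag{1}$$

Keihänen et al. (2019, K19) calculated the variance that the random catalog adds to (1). Suppose the catalog is $M$ times larger than the data and is split into $M_{\rm s}$ parts for the $RR$ count. For $\xi\to0$, the added variance in units of the Poisson variance, and the cost of the random pairs in units of the $DD$ cost, are

$$v_{\rm LS}=\frac2M+\frac{M_{\rm s}}{M^2},\qquad C=2M+\frac{M^2}{M_{\rm s}}.\tag{2}$$

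The product $v_{\rm LS}C$ has its minimum, 9, at $M_{\rm s}=M$ (see also Slepian & Eisenstein 2015). The Euclid baseline is $M=M_{\rm s}=50$ (Euclid Collaboration 2025). This optimization keeps the form (1) fixed, so it leaves open how much of the added variance is unavoidable.

If the window is known as a function, one can use analytic counts (Breton & de la Torre 2021), glass catalogs (Dávila-Kurbán et al. 2021), or quasi-Monte Carlo integration (Kerscher 2022). We consider an analyst who has only the two catalogs.

The closest work in this setting is that of Baxter & Rozo (2013). They maximized a Gaussian likelihood for the counts of a single bin, and found significant gains over LS when the bin volume holds fewer than about 100 random points. Vargas-Magaña et al. (2013) also optimized combinations of counts. Padmanabhan et al. (2007) smoothed $RR$ across bins, assuming a regular window. In spatial statistics, Guan et al. (2008) and Hessellund et al. (2022) eliminated an unknown common intensity by conditioning on the pooled points. We know of no earlier lower bound on the added variance that covers all estimators.

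In this work we prove such a bound, and construct an estimator that attains it up to constants in general and exactly in two limits. Improvement over LS requires only that there be few random points in a cube whose side is the bin *width*. In the tests of K19 at the baryon acoustic scale, this cube holds 0.06 random points, while the bin holds about 7500.

Section 2 gives the setting and a general variance formula. Section 3 constructs the filtered estimator, and Sect. 4 states the lower bound. Section 5 evaluates the gain for the test geometry of K19, and Sect. 6 concludes. The longer derivations are in the appendices.

## 2. Theoretical results: bias and variance

### 2.1. Setting

The window is a function $n$ of bounded support in $\mathbb R^d$, with $0\le n\le\bar n$. We put $N_{\rm d}=\int n$. The data have mean density $n$ and pair density $n(x)n(y)[1+\xi(x-y)]$. We say that the *clustering level* is at most $B$ if

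$$\Big|\iint f(x)f(y)\,\xi(x-y)\,n(x)n(y)\Big|\le B\int f^2n\quad\text{for all }f.\tag{3}$$

For integrable $\xi$ one can take $B=\bar n\int|\xi|$.

The randoms are $M_{\rm s}$ Poisson catalogs, independent of each other and of the data, with total density $Mn$. The ratio $M\ge1$ is known. Unlike K19, we do not condition on the catalog sizes.

Let $D$ be the measure with unit mass on each galaxy, and $R$ the measure with mass $1/M$ on each random point. Put $\tilde D=D-n$ and $\rho=R-n$. For measures $A,A'$ we write

$$A[f]=\int f\,dA,\qquad AA'[U]=\iint_{x\ne y}U(x,y)\,A(dx)A'(dy).$$

A kernel of one variable stands for $U(x-y)$. With splitting, $RR[U]$ and $\rho\rho[U]$ denote averages over the subcatalogs, each weighted to have mean density $n$.

We write $(U,U')$ and $\|U\|$ for the $L^2(\mathbb R^d)$ product and norm. Their window-weighted versions are $(U,U')_n=\iint UU'n(x)n(y)$ and $\|U\|_n$. For Fourier transforms, $\|\hat U\|_1=(2\pi)^{-d}\int|\hat U|$.

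A bin is a bounded symmetric set of separations, with indicator $h$. We define

$$G=\|h\|_n^2>0,\qquad\kappa=\frac{G}{\bar nN_{\rm d}\|h\|^2}\le1,\qquad\bar\xi=\frac{(h,\xi)_n}{G}.$$

For a uniform survey, $\kappa$ is the average fraction of the bin around a galaxy that lies inside the survey.

With infinitely many randoms, the numerator of (1) is $T_\infty=\tilde D\tilde D[h]$. Its mean is $G\bar\xi$. For Poisson data its variance is $2G$, so the Poisson variance of $T_\infty/G$ is $p=2/G$. We judge a numerator $T$ computed from the catalogs by

$$v=\frac{\mathbb E(T-T_\infty)^2}{2G}.\tag{4}$$

In practice $T$ is divided by $RR[h]$. The ratio $RR[h]/G$ has mean one and variance $O(1/G)$, so for Poisson data this division does not affect the leading-order error. As in (2), we leave aside the denominator error proportional to $\xi$.

### 2.2. General derivation

We use the isometry for Poisson integrals (Last & Penrose 2017, Chap. 12). Let $A_1,\dots,A_4$ be linear combinations of independent mean-subtracted Poisson measures, with $\mathbb E\,A_i[f]A_j[f']=\int ff'c_{ij}$. Then double integrals have mean zero, are uncorrelated with single integrals, and satisfy

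$$\mathbb E\,A_1A_2[U]\,A_3A_4[U']=\iint U(x,y)\big\{U'(x,y)c_{13}(x)c_{24}(y)+U'(y,x)c_{14}(x)c_{23}(y)\big\}.\tag{5}$$

Consider

$$T=DD[h]+2DR[b_1]+RR[b_2],\qquad h+2b_1+b_2=0,\tag{6}$$

with bounded, even, square-integrable kernels. The constraint gives $\mathbb ET=G\bar\xi$ for every window and every $\xi$. Substituting $D=n+\tilde D$ and $R=n+\rho$, we find

$$T-T_\infty=2\tilde D[f]-2\rho[f]+2\tilde D\rho[b_1]+\rho\rho[b_2],\qquad f=(h+b_1)*n.\tag{7}$$

The four terms are uncorrelated. For Poisson data, (5) gives

$$vG=\frac2M\|b_1\|_n^2+\frac{M_{\rm s}}{M^2}\|b_2\|_n^2+2\Big(1+\frac1M\Big)\int nf^2.\tag{8}$$

In this case (7) is also uncorrelated with $T_\infty$. Hence $\operatorname{Var}T=2G(1+v)$, and $v$ is exactly the added variance.

Clustering changes only the variances of the first and third terms of (7). By (3), each is multiplied by at most $1+B$.

The LS choice $b_1=-h$ removes the edge term $\int nf^2$ and reproduces (2). In exchange, it carries the full shot noise of $DR$.

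## 3. Filtered pair counts

### 3.1. Bias and variance for the filtered method

The difference $DR-RR$ has mean zero in every bin, so it can be filtered without introducing bias. Let $\alpha=2M/C$ be the share of the cost spent on $DR$. For a filter kernel $s$, define

$$T_s=DD[h]-\alpha DR[h]-(1-\alpha)RR[h]-(2-\alpha)\big(DR[s]-RR[s]\big).\tag{9}$$

The second and third terms estimate $G$ from all the counted random pairs with equal weight. The last term corrects for edges. The choice $s=h$ gives LS.

**Theorem 1.** *For every window and every $\xi$, $\mathbb ET_s=G\bar\xi$. For Poisson data,*

$$v=\frac1C+\Big(v_{\rm LS}-\frac1C\Big)\frac{\|s\|_n^2}{G}+\frac{(2-\alpha)^2}{2}\Big(1+\frac1M\Big)\frac{\int n\,[(h-s)*n]^2}{G}.\tag{10}$$

*At clustering level $B$, $v$ is at most $1+B$ times the right side.*

*Proof.* In (6), take $2b_1=-\alpha h-(2-\alpha)s$ and $b_2=-(1-\alpha)h+(2-\alpha)s$. The first two terms of (8) become

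$$\frac{4\|b_1\|_n^2}{\alpha C}+\frac{\|b_2\|_n^2}{(1-\alpha)C}=\frac GC+\frac{(2-\alpha)^2}{\alpha(1-\alpha)C}\|s\|_n^2.$$

Setting $s=h$ identifies the last coefficient as $v_{\rm LS}-1/C$. Finally, $h+b_1=(1-\alpha/2)(h-s)$. ∎

Every statistic (6) has the form (9). For Poisson data the whole family therefore obeys $vC\ge1$.

### 3.2. Optimizing the filter

For any window, Plancherel's theorem and $n\le\bar n$ give

$$\|s\|_n^2\le\bar nN_{\rm d}\|s\|^2,\qquad\int n\,[(h-s)*n]^2\le\bar n^2N_{\rm d}\|\hat h-\hat s\|_\infty^2.\tag{11}$$

The filter thus needs to retain only the largest Fourier amplitudes of the bin. We measure the trade-off by

$$\Phi(\nu)=\min_s\frac{\|s\|^2+\nu\|\hat h-\hat s\|_\infty^2}{\|h\|^2}.\tag{12}$$

For any kernel $K$ we have $|(h,K)|\le\|s\|\|K\|+\|\hat h-\hat s\|_\infty\|\hat K\|_1$. The Cauchy–Schwarz inequality then gives

$$\Phi(\nu)\ge\frac{(h,K)^2}{\|h\|^2\big(\|K\|^2+\|\hat K\|_1^2/\nu\big)}.\tag{13}$$

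Take $\hat s=\operatorname{sign}(\hat h)(|\hat h|-\tau)_+$, with $\tau>0$ fixed by $\|\hat s\|_1=\nu\tau$. Such a $\tau$ exists because $\hat h$ is continuous and vanishes at infinity. Then $(h,s)=\|s\|^2+\nu\tau^2$. It follows that this $s$ attains the minimum in (12), and that $K=s$ gives equality in (13). The function $\Phi$ is nondecreasing and concave, with values in $[0,1]$.

For an unsplit catalog, define

$$v_0=\frac1{M(M+2)},\qquad v_1=\frac2M+\frac1{M^2},\qquad m=\frac{M(M+1)}{M+2}.$$

These satisfy

$$1+v_0=(M+1)^2v_0,\qquad v_1-v_0=\frac{2(1+v_0)}M,\qquad1+\frac1M=\frac{M(1+v_0)}m.\tag{14}$$

For $M_{\rm s}=1$, the last coefficient in (10) is $(v_1-v_0)m$. The optimal filter, which does not depend on the window, therefore achieves

$$v\le(1+B)\Big[v_0+(v_1-v_0)\frac{\Phi(m\bar n)}{\kappa}\Big].\tag{15}$$

### 3.3. Radial bins and computational cost

In three dimensions, let $h_j$ be the radial bin of width $\Delta$ centered at $r_j=r+j\Delta$, and let $h=h_0$. For odd $J$ with $J\Delta\le r$, take the running mean

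$$s=\frac1J\sum_{|j|<J/2}\frac r{r_j}\,h_j.\tag{16}$$

With this filter, (9) uses only binned counts that a standard code already stores. Appendix A shows that

$$\frac{\|s\|^2}{\|h\|^2}\le\frac1J\Big(1+\frac{\Delta^2}{3r^2}\Big),\qquad\frac{\|\hat h-\hat s\|_\infty^2}{\|h\|^2}\le\frac\pi4J^2\Delta^3.\tag{17}$$

Fix $M$, $M_{\rm s}$, $\bar n$ and $r$. Let $\Delta\to0$, $J\to\infty$ and $J\Delta\to0$, with $\kappa$ bounded away from zero. Equations (10), (11) and (17) give

$$vC\longrightarrow1.\tag{18}$$

The product 9 of the split method thus falls to 1, the least value possible within (6). Appendix A shows that (18) also holds for any fixed integrable $\xi$.

The same appendix locates the transition. For given $\Delta$ and $\nu$, and all sufficiently large $r$,

$$\tfrac12\min\{1,\nu^{1/3}\Delta\}\le\Phi(\nu)\le\min\{1,3\nu^{1/3}\Delta\}.\tag{19}$$

Moreover, $\liminf_{r\to\infty}\Phi(\nu)$ tends to 1 as $\nu\Delta^3\to\infty$.

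## 4. Lower bound for all estimators

One might hope to do better by reconstructing the window, by using higher-order counts, or by accepting some bias. The next result limits all such methods, whatever their computational cost.

**Theorem 2.** *Fix a bin, $\bar n$, $M\ge1$, and positive numbers $\sigma,B,\eta$. Put*

$$v_-=v_0+(v_1-v_0)\,e^{-4\sigma^2}\,\Phi(\sigma^2m\bar n/6).\tag{20}$$

*Consider the surveys that fill a cube of side $L$, with $\bar n/4\le n\le\bar n$ in the cube, $\kappa\ge1/4$, and clustering level at most $B$. For all sufficiently large $L$:*

*(a) Every function $T$ of the two catalogs has $v\ge v_--\eta$ for one of these surveys.*

*(b) Every function $\hat\xi$ of the two catalogs has $\mathbb E(\hat\xi-\bar\xi)^2\ge(1+v_--\eta)\,p$ for one of these surveys.*

The proof is in Appendix B. The term $v_0$ arises because weak ripples in the window imitate clustering, and only pairs containing a random point can distinguish the two. The second term arises from stronger window fluctuations, placed in the Fourier modes to which the bin is most sensitive.

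Now consider all windows in the cube with $n\le\bar n$ and $\kappa\ge1/4$, and all data of clustering level at most $B$. Take the infimum over $T$ of the worst-case $v$. Let $v_*$ be any limit point of this quantity as $L\to\infty$ and then $B\to0$.

**Corollary.** *For every bin in every dimension, and every $\bar n$ and $M\ge1$,*

$$\frac{\Phi(m\bar n)}{66}\le\frac{v_*-v_0}{v_1-v_0}\le\min\{1,4\Phi(m\bar n)\}.\tag{21}$$

*For three-dimensional radial bins of sufficiently large radius,*

$$v_*\asymp\frac1{M^2}+\frac1M\min\{1,(M\bar n)^{1/3}\Delta\},\tag{22}$$

*with universal constants. For these bins, the middle ratio in (21) tends to 0 as $M\bar n\Delta^3\to0$, and to 1 as $M\bar n\Delta^3\to\infty$.*

*Proof.* The upper bound in (21) follows from (15) and from the choice $s=h$. For the lower bound take $\sigma^2=1/4$, and use $\Phi(\nu/24)\ge\Phi(\nu)/24$ and $24e<66$. Equation (22) and the first limit follow from (19), since $2M/3\le m\le M$. For the second limit, let $M\bar n\Delta^3\to\infty$ in (20), and then let $\sigma\to0$. ∎

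## 5. Application to the Minerva geometry

The Minerva tests of K19 have $\bar n\approx1.2\times10^{-3}$, $\Delta=1$ and $M=M_{\rm s}=50$, in their length units. The split method gives $v=0.060$.

For a window as regular as theirs, (11) is pessimistic. With the filter (16) and $w=J\Delta$, Appendix A gives

$$\|(h-s)*n\|\le|\hat h(0)-\hat s(0)|\,\|n\|+\pi r\Delta w\Big(0.15\,\bar nw\int|\nabla n|\Big)^{1/2}.\tag{23}$$

For a uniform survey, $\int|\nabla n|$ is $\bar n$ times the surface area.

We approximate their shell by a $1500\times1500\times167$ slab, whose surface-to-volume ratio is 0.0146. At $r=100$ and $J=9$ we have $\kappa\approx0.65$ and $\|s\|_n^2/G\approx1/9$. The first term of (23) is negligible. For Poisson data, (10) gives

$$v\lesssim\frac{1+8/9}{150}+0.0021\approx0.015.$$

A nine-bin running mean of the same counts thus reduces the added variance per bin by a factor of about four or more. This figure comes from the formulas above; we have not run mock catalogs.

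## 6. Conclusions

When a Poisson catalog is the only description of the window, the room for improvement depends on the bin width relative to the spacing of the random points. For wide radial bins and weak clustering, the unsplit LS estimator is asymptotically optimal in the worst case among all estimators.

For narrow bins, the leading term $2/M$ is avoidable, and the exact floor is $1/[M(M+2)]$. In that limit, $M=4.1$ matches LS with $M=50$, and the cost–variance product of the split method improves by a factor of nine.

The gain concerns the noise of individual narrow bins. A sum of many adjacent bins is a wide bin, to which Theorem 2 applies. The constants in (21) are not sharp, and we have not determined the optimum for strong clustering, where the denominator also matters.

## Appendix A: Estimates for radial bins

**Proof of (17).** The first inequality follows from $\|h_j\|^2=4\pi\Delta(r_j^2+\Delta^2/12)$ and $r_j\ge r/2$.

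For the second, put $F(y)=\int_y^\infty y'(h-s)(y')\,dy'$. The radial Fourier transform is

$$\hat h(k)-\hat s(k)=4\pi\int_0^\infty F(y)\cos(ky)\,dy.\tag{A.1}$$

Let $Y_j$ be a random radius with density proportional to $y$ on bin $j$. Then

$$F(y)=\frac{r\Delta}J\sum_j\big[\Pr(Y_0>y)-\Pr(Y_j>y)\big].$$

Each bracket has constant sign. Since $\mathbb EY_j=r_j+\Delta^2/(12r_j)$, its absolute integral is $|\mathbb EY_j-\mathbb EY_0|\le|j|\Delta$. Hence $\int|F|\le r\Delta w/4$, where $w=J\Delta$. This gives $|\hat h-\hat s|\le\pi r\Delta w$, which proves (17).

**Proof of (23).** We have $\mathbb E(Y_j-r)^2=(j^2+\frac1{12})\Delta^2+j\Delta^3/(6r_j)$. Pairing $j$ with $-j$ gives

$$\int|F(y)|\,|y-r|\,dy\le\frac{r\Delta}{2J}\sum_{j\ne0}\mathbb E(Y_j-r)^2\le\frac{r\Delta w^2}{24}.$$

Using $|\cos ky-\cos kr|\le k|y-r|$ in (A.1), we obtain

$$|\hat h(k)-\hat s(k)|\le|\hat h(0)-\hat s(0)|+\pi r\Delta w\min\{1,kw/6\}.$$

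Let $\zeta$ be a centered Gaussian vector with variance $w^2/18$ per axis. Then

$$\int\frac{d^3k}{(2\pi)^3}|\hat n|^2\big(1-e^{-k^2w^2/36}\big)=\tfrac12\mathbb E\|n-n(\cdot+\zeta)\|^2\le\frac{\bar n}2\,\mathbb E\int|\zeta\cdot\nabla n|=\frac{\bar nw}{6\sqrt\pi}\int|\nabla n|.$$

The inequality $\min\{1,z\}\le(1-e^{-z})/(1-e^{-1})$ now gives (23).

**Proof of (19).** Put $x=\nu^{1/3}\Delta$. For $x\ge1/2$ the upper bound is trivial. Otherwise choose an odd $J$ with $1/2\le Jx\le3/2$. Then $1/J+\pi J^2x^3/4<2.5x$, and (17) gives the upper bound.

For the lower bound, take $\hat K=\hat h\,\mathbf 1_{|k|<k_0}$ in (13). Since $\|\hat K\|_1^2\le\|K\|^2k_0^3/(6\pi^2)$,

$$\Phi(\nu)\ge\frac{\|K\|^2/\|h\|^2}{1+k_0^3/(6\pi^2\nu)}.$$

We have $k\hat h(k)=4\pi r\Delta\sin(kr)\operatorname{sinc}(k\Delta/2)+O(\Delta^2)$, where $\operatorname{sinc}z=\sin z/z$. By the Riemann–Lebesgue lemma,

$$\frac{\|K\|^2}{\|h\|^2}\longrightarrow\frac2\pi\int_0^{k_0\Delta/2}\operatorname{sinc}^2z\,dz\qquad(r\to\infty).$$

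For $k_0\Delta=\pi\min\{1,x\}$, this limit exceeds $0.77\min\{1,x\}$, and the denominator is at most $1+\pi/6$. This proves (19). For $k_0\Delta=\sqrt x$, the lower bound tends to 1 as $x\to\infty$.

**Equation (18) with clustering.** The contribution of the first term of (7) still vanishes, by (3). Clustering changes the variance of the third term by at most

$$\frac4M\bar n^2N_{\rm d}\int|\xi|\,(|b_1|*|b_1|).$$

Here $|b_1|\le h+|s|$ and $\|s\|=o(\|h\|)$. Also, $(h*h)(z)/\|h\|^2$ is at most 1 and tends to zero for $z\ne0$. By dominated convergence, the change is $o(G)$.

## Appendix B: Proof of Theorem 2

We average the error over an ensemble of surveys and integrate by parts, as in the van Trees inequality (Gill & Levit 1995). Matching the spectrum of the ensemble to the optimal filter follows the idea of Pinsker (1980).

### B.1. An ensemble of surveys

Fix real even kernels $K\ne0$ and $H$ whose Fourier transforms are smooth and compactly supported, with $\|h-H\|\le1$. All limits are taken as $V=L^d\to\infty$, with $H$ and $K$ fixed. We call a random variable *negligible* if its mean square is $o(V)$.

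Let $e_j$ be the real orthonormal Fourier basis of the cube, with wave vectors $k_j$. For $U\in\{H,K\}$ put $U_j=\hat U(k_j)$. Inside the cube, we replace $U(x-y)$ by its periodization $\sum_jU_je_j(x)e_j(y)$. Because $U$ decays rapidly, the squared change integrates to $o(V)$ over pairs in the cube. Put $Q=V^{-1}\sum_j|K_j|$, so that $|K(0)|\le Q$ and $Q\to\|\hat K\|_1$.

Draw $t_1,\dots,t_4$ independently from the density $\cos^2(\pi t/2)$ on $(-1,1)$. Given these, draw three independent centered Gaussian fields $\phi,g,\gamma$. Their coefficients in the basis $e_j$ are independent, with

$$\begin{aligned}\operatorname{Var}\phi_j&=\sigma^2|K_j|/Q,\\\operatorname{Var}g_j&=|H_j|+t_1H_j+|K_j|+t_2K_j,\\\operatorname{Var}\gamma_j&=|H_j|+t_3H_j+|K_j|+t_4K_j.\end{aligned}$$

Only finitely many coefficients are nonzero. The fields are stationary, and $\operatorname{Var}\phi(x)=\sigma^2$.

Set $\epsilon=V^{-1/20}$, $\lambda=\epsilon^3$, and $\theta(z)=1+\epsilon\sin(\epsilon^2z)$. In the cube, define

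$$W=1+\tfrac12\sin\phi,\qquad n=n_0W\theta(g),\qquad n_D=n\,\theta(\gamma),\qquad n_0=\frac{2\bar n}{3(1+\epsilon)}.$$

Given the fields, the data and randoms are independent Poisson catalogs with densities $n_D$ and $Mn$.

A *survey* is a value of $(t,\phi,g)$, and $\gamma$ supplies its clustering. Since $\mathbb E\theta(\gamma)=1$, the data of a survey have mean density $n$. We have $\bar n/3-o(1)\le n\le\bar n$, so $\kappa\ge1/3-o(1)$.

The Gaussian Poincaré inequality states that $\operatorname{Var}F\le\sum_j\operatorname{Var}(z_j)\,\mathbb E(\partial_jF)^2$ for a smooth function $F$ of independent Gaussians $z_j$ (Boucheron et al. 2013). Put $\omega=n_D-n$. Since $|\theta'|\le\lambda$, in every survey

$$\mathbb E\,\omega[f]=0,\qquad\operatorname{Var}\omega[f]=O(\lambda^2)\int f^2n.\tag{B.1}$$

The clustering level is therefore $O(\lambda^2)$. For large $L$, all these surveys belong to the class in the theorem.

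Define

$$\delta=D-n_D,\qquad P=\delta+M\rho,\qquad Z=\delta-\rho,\qquad\mu=G\bar\xi.$$

We have $T_\infty=\delta\delta[h]+2\delta[h*\omega]+\omega\omega[h]$. The second term is negligible because $|\omega|\le\epsilon\bar n$. The third has mean $\mu$ in each survey, and variance $o(V)$ by the Poincaré inequality. Hence

$$T_\infty=\mu+\delta\delta[h]+\text{negligible}.\tag{B.2}$$

From now on, $\mathbb E$ includes the average over surveys.

### B.2. Three identities

Let $T$ be any function of the catalogs, and suppose that $X=T-T_\infty$ satisfies $\mathbb EX^2=O(V)$. Define

$$u=\frac{\cos\phi}W,\qquad\chi=\frac{2Q}{\sigma^2}\sum_j\operatorname{sign}(K_j)\phi_je_j,\qquad\psi=ZP[Ku]+Z[K(0)u-\chi],$$

where $Ku$ is the kernel $K(x-y)u(y)$. We claim that, for $U\in\{H,K\}$,

$$\mathbb E\,X\,\delta\delta[U]=o(V),\tag{B.3}$$

$$\mathbb E\,X\,PP[U]=-2\,\mathbb E(h,U)_n+o(V),\tag{B.4}$$

$$\mathbb E\,X\psi=-2\,\mathbb E(h,Ku)_n+o(V).\tag{B.5}$$

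The error bounds depend on $T$ only through the bound on $\mathbb EX^2/V$.

Let $\ell$ be the Poisson likelihood of the catalogs given the fields. We integrate by parts with the catalogs held fixed, so $T$ needs no regularity. For fixed $L$, the first two derivatives of $\log\ell$ and of $T_\infty$ in the field coefficients are bounded by polynomials in the number of points. This justifies the exchanges of integrals below.

**The fields $g$ and $\gamma$.** Suppose that $t_i$ multiplies $U_j$ in the variance of one of these fields. Let $\partial_j$ differentiate in the $j$th coefficient of that field. Its Gaussian density $q$ obeys $\partial q/\partial t_i=\frac12\sum_jU_j\partial_j^2q$. Integration by parts in $t_i$ and in the coefficients gives

$$\sum_jU_j\,\mathbb E\frac{\partial_j^2(X\ell)}\ell=2\pi\,\mathbb E\big[X\tan(\pi t_i/2)\big]=O(V^{1/2})=o(\lambda^2V),\tag{B.6}$$

where we used $\mathbb E\tan^2(\pi t_i/2)=1$.

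For a Poisson process with density $a$ and mean-subtracted counting measure $A$, direct differentiation gives

$$\frac{\partial\ell}\ell=A\Big[\frac{\partial a}a\Big],\qquad\frac{\partial^2\ell}\ell=AA\Big[\frac{\partial a}a\otimes\frac{\partial a}a\Big]+A\Big[\frac{\partial^2a}a\Big].$$

Both $\theta'/(\lambda\theta)-1$ and $\theta''/(\lambda^2\theta)$ are $O(\epsilon(1+|z|))$. By (5), up to a negligible term, $\lambda^{-2}\sum_jU_j\partial_j^2\ell/\ell$ therefore equals $\delta\delta[U]$ for the field $\gamma$, and $PP[U]$ for the field $g$.

With the catalogs fixed, $X$ does not depend on $\gamma$. Thus (B.6) gives (B.3).

For $g$ we have $\partial_j^2(X\ell)=X\partial_j^2\ell-2\,\partial_jT_\infty\,\partial_j\ell-\ell\,\partial_j^2T_\infty$, with

$$\partial_jT_\infty=-2\tilde D[h*\partial_jn],\qquad\partial_j^2T_\infty=2(\partial_jn,h*\partial_jn)-2\tilde D[h*\partial_j^2n].$$

Up to $o(\lambda^2V)$, the two terms containing derivatives of $T_\infty$ contribute $4\lambda^2\mathbb E(h,U)_n$ and $-2\lambda^2\mathbb E(h,U)_n$ to (B.6). This proves (B.4).

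**The field $\phi$.** Here $\partial n/\partial\phi_j=\frac12nue_j$. The quantity $O_j=(D-R)[e_j]=(Z+\omega)[e_j]$ depends only on the catalogs. One Gaussian integration by parts gives

$$\mathbb E\Big[XO_j\Big(P[ue_j]-\frac{2\phi_j}{\operatorname{Var}\phi_j}\Big)\Big]=-2\,\mathbb E\big[O_j\,\tilde D[h*(nue_j)]\big].$$

Multiply by $K_j$ and sum over $j$. Since $\tilde D=\delta+\omega$, the right side becomes $-2\mathbb E(h,Ku)_n+O(\epsilon V)$.

On the left, separate the coincident points using $Z[f]P[f']=ZP[f\otimes f']+(D-R)[ff']$. The factor multiplying $X$ becomes

$$\psi+P[u\,(K*\omega)]+\omega[K(0)u-\chi].$$

The second term has variance $O(\epsilon^2V)$, and the third is negligible by (B.1). This proves (B.5).

### B.3. Proof of part (a)

Suppose that (a) fails for arbitrarily large $L$. With $\bar G=\mathbb EG$, we then have $\mathbb EX^2\le2\bar G(v_--\eta)$, so the three identities apply. Define

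$$\psi_0=PP[H]-\delta\delta[H],\qquad\psi_1=\psi+v_0PP[K]-(1+v_0)\delta\delta[K].$$

Given the fields, the covariance densities in (5) are, up to $O(\epsilon)$,

$$c_{\delta\delta}=c_{\delta P}=c_{\delta Z}=n,\qquad c_{PP}=(M+1)n,\qquad c_{ZZ}=(1+1/M)n,\qquad c_{ZP}=0.$$

Using (5) and (14), we find, up to $o(V)$,

$$\begin{aligned}\mathbb E\psi_0^2&=2\,\mathbb E\|H\|_n^2/v_0,\\\mathbb E\psi_0\psi_1&=2\,\mathbb E(H,K-Ku)_n,\\\mathbb E\psi_1^2&=M(1+v_0)\,\mathbb E\Big[\|Ku\|_n^2+\frac2M\|K-Ku\|_n^2+\frac1m\int n\,(K(0)u-\chi)^2\Big].\end{aligned}\tag{B.7}$$

Put $X'=X+v_0\psi_0$. Equations (B.3)–(B.5) and (B.7) give

$$\mathbb EX^2=2v_0\bar G+\mathbb EX'^2,\qquad\mathbb EX'\psi_1=-2(1+v_0)\,\mathbb E(h,Ku)_n.\tag{B.8}$$

Both hold up to $O(\|h-H\|V)+o(V)$, with the first constant independent of $H$.

It remains to evaluate the Gaussian averages. Let $c=\mathbb E[\sin\phi(x)\sin\phi(y)]$, so that $|c|\le\sigma^2$. Terms odd under $\phi\to-\phi$ average to zero, and $Wu^2\le1-\frac12\sin\phi$. Hence

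$$\mathbb EW_xW_y=1+\frac c4,\qquad\mathbb EW_xW_yu_y=e^{-\sigma^2/2},\qquad\mathbb EW_xW_yu_y^2\le1-\frac c4.$$

Since also $\mathbb E\chi^2=4Q^2/\sigma^2$, we get

$$\mathbb EW_xW_y(1-u_y)^2\le2-2e^{-\sigma^2/2}\le\sigma^2,\qquad\mathbb EW(K(0)u-\chi)^2\le Q^2\Big(1+\frac4{\sigma^2}\Big).$$

Put $\nu=\sigma^2m\bar n/6$. For $M\ge1$ it follows that, up to $o(V)$,

$$\begin{aligned}\bar G&\le(1+\sigma^2/4)\,n_0^2V\|h\|^2,\\\mathbb E(h,Ku)_n&=e^{-\sigma^2/2}\,n_0^2V\,(h,K),\\\mathbb E\psi_1^2&\le M(1+v_0)(1+9\sigma^2/4)\,n_0^2V\big(\|K\|^2+\|\hat K\|_1^2/\nu\big).\end{aligned}$$

Insert $\mathbb EX'^2\ge(\mathbb EX'\psi_1)^2/\mathbb E\psi_1^2$ in (B.8), and use (14):

$$\frac{\mathbb EX^2}{2\bar G}\ge v_0+(v_1-v_0)\,e^{-4\sigma^2}\frac{(h,K)^2}{\|h\|^2\big(\|K\|^2+\|\hat K\|_1^2/\nu\big)}-O(\|h-H\|)-o(1).\tag{B.9}$$

The kernel that gives equality in (13) has a continuous, compactly supported transform. We can therefore choose $K$ so that the fraction in (B.9) is arbitrarily close to $\Phi(\nu)$. We then choose $H$ close to $h$. For large $L$ the right side exceeds $v_--\eta/2$, a contradiction.

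### B.4. Proof of part (b)

Suppose that (b) fails for arbitrarily large $L$, and put $T=\bar G\hat\xi$. This is a function of the catalogs, and

$$T-\mu=\bar G(\hat\xi-\bar\xi)+(\bar G-G)\bar\xi.$$

The Poincaré inequality gives $\operatorname{Var}(G\mid t)=O(V)$. We also have $\mathbb E(G\mid t)=\bar G+O(\lambda^2V)$ and $\bar\xi=O(\lambda^2)$. The last term above therefore has mean square $O(\lambda^4V+\lambda^8V^2)=o(V)$.

Since $G/V$ is bounded above and below, the same estimates give $\mathbb E(\bar G/G)\to1$. Consequently,

$$\mathbb E(T-\mu)^2\le2\bar G(1+v_--\eta)+o(V).\tag{B.10}$$

By (B.2), $\mathbb EX^2=O(V)$ with a constant independent of $H$. Equations (B.2) and (B.3) then give

$$\mathbb E(T-\mu)^2=2\bar G+\mathbb EX^2+O(\|h-H\|V)+o(V).$$

With $K$ and $H$ chosen as before, this and (B.9) contradict (B.10). ∎
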